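\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cc}{\pmb{c}}
\newcommand{\cu}{\overline{\pmb{c}}}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}
\newcommand{\Inc}{{\rm Inc}}
\newcommand{\Opt}{{\rm Opt}}
\newcommand{\Reg}{{\rm Reg}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}

\begin{document}

\title{A constant-factor approximation for two-stage minmax regret submodular problems under interval uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the two-stage minmax regret model of Goerigk, Kasperski and Zieli\'nski, in which each of $n$ items can be bought now at a known cost or later at a cost from a given interval. A polynomial 7-approximation algorithm is constructed for all problems of minimizing a submodular function over a lattice of 0-1 vectors, such as the bipartite vertex cover and closure problems. This is possible although, unless P$=$NP, the optimal value cannot be estimated within $n^{1/2-\varepsilon}$. If no first-stage cost lies strictly inside its interval, the ratio improves to~2, which is best possible unless P$=$NP. Finally, a dichotomy is proved for labeling problems with a fixed finite set of finite-valued cost functions. In this model each of them is either 7-approximable or, unless P$=$NP, not approximable at all.
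\end{abstract}

\section{Introduction}

Let $[n]=\{1,\dots,n\}$ be a set of \emph{items} and let $\X$ be a nonempty family of its subsets. We study the deterministic problem
\begin{equation}
\min_{S\in\X}\ \omega(S)+\cc(S), \tag{$\PP$}
\end{equation}
where $\cc(S)=\sum_{i\in S}c_i$ is the cost of buying the items in $S$ and $\omega(S)$ is a known cost of using them together. For $\omega=0$ this is the usual combinatorial problem with a linear objective.

When each $c_i$ is only known to lie in an interval, a standard approach is to minimize the maximum regret, that is, the largest possible excess over the optimal cost (see~\cite{KY97,ABV09}). The central positive result in this area is due to Kasperski and Zieli\'nski~\cite{KZ06} (see also~\cite{C10}): a solution which is optimal for the midpoints of the intervals is a 2-approximate one. Recent lower bounds for this single-stage model can be found in~\cite{KZ26}.

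Goerigk, Kasperski and Zieli\'nski~\cite{GKZ} introduced a two-stage version of the model. Some items are bought immediately at known costs, and the solution is completed once the uncertain costs have been revealed. Regret is measured against a decision maker who knew these costs from the start and could use both stages. They proved that even evaluating a first-stage solution can be NP-hard and that the midpoint rule has an unbounded ratio. They gave exact methods and some polynomial special cases of the selection problem, and left open whether the model admits approximation algorithms.

In this paper we answer this question for one of the basic classes of polynomially solvable problems, namely submodular minimization over a lattice. We prove the following results.
\begin{enumerate}
\item The two-stage minmax regret version of every submodular problem, as defined in Section~\ref{secpf}, has a deterministic polynomial 7-approximation algorithm. The first-stage costs and the intervals are arbitrary, and $\omega$ may be given by a value oracle (Theorem~\ref{thm7}).
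\item If no first-stage cost lies strictly inside its interval, then the ratio 2 can be achieved. Unless P$=$NP, no smaller ratio is possible, even for bipartite vertex cover (Theorems~\ref{thm2} and~\ref{thmhard2}).
\item For arbitrary costs, the optimal \emph{value} for bipartite vertex cover cannot be estimated within $n^{1/2-\varepsilon}$ unless P$=$NP (Theorem~\ref{thmval}).
\item For labeling problems with a fixed finite set of finite-valued cost functions, the first result covers everything that can be approximated. Such a problem either reduces to a submodular problem with two labels, or its two-stage version is not approximable at all unless P$=$NP (Theorem~\ref{thmdich}).
\end{enumerate}

The third result shows where the difficulty lies. The usual way to prove a ratio is to compare the solution with an efficiently computable lower bound, and here no such bound can be good enough. We compare the solution directly with an unknown optimal one, so that the part of the regret which is hard to compute is common to both. We then show that, along any chain of solutions, the remaining part is controlled by a single affine function.

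Several known tools are used. The exchange arguments are in the tradition of Topkis~\cite{T78}. Sorting a fractional point to obtain a cut for the ellipsoid method is the classical approach to submodular minimization~\cite{E70,L83,GLS}. The threshold rule of Section~\ref{secchain} is the online rule of Nikolakaki, Ene and Terzi~\cite{NET21} for maximizing a submodular function minus a linear cost. Online algorithms were used to approximate the adversary in two-stage minmax covering problems by Feige et al.~\cite{FJMM07}. Robust submodular minimization has been studied in~\cite{I20,KS24}, but for explicit lists of scenarios and for other criteria.

Section~\ref{secpf} defines the model and the class of problems. Section~\ref{secbounds} contains the inequalities on which the algorithms of Section~\ref{secalg} are based. The lower bounds for bipartite vertex cover are proved in Section~\ref{secvc}, and labeling problems are classified in Section~\ref{seclab}. Section~\ref{secconc} lists what remains open.

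\section{Problem formulation}
\label{secpf}

Item $i$ has a first-stage cost $C_i$ and a second-stage cost $c_i\in[\lo_i,\hi_i]$. The vectors in $\U=\prod_{i\in[n]}[\lo_i,\hi_i]$ are called \emph{scenarios}, and $\cu$ is the scenario of all upper bounds. A \emph{first-stage solution} is a subset of a member of $\X$, and $\X'$ denotes the family of all first-stage solutions. Let $\cc[X]$ be the vector equal to $\pmb{C}$ on $X$ and to $\cc$ elsewhere. The total cost of $X\in\X'$ under $\cc$ is
\[
\Inc(X,\cc)=\min\{\omega(S)+\cc[X](S): X\subseteq S\in\X\},
\]
and the best cost attainable when $\cc$ is known in advance is
\begin{equation}
\label{eqopt}
\Opt(\cc)=\min_{X\in\X'}\Inc(X,\cc)=\min_{S\in\X}\Big(\omega(S)+\sum_{i\in S}\min\{C_i,c_i\}\Big).
\end{equation}
Write $\Reg(X,\cc)=\Inc(X,\cc)-\Opt(\cc)$. The \emph{two-stage minmax regret problem} is
\begin{equation}
\min_{X\in\X'}Z(X),\qquad\text{where } Z(X)=\max_{\cc\in\U}\Reg(X,\cc). \tag{\textsc{TStR}~$\PP$}
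\end{equation}
For $\omega=0$ and nonnegative costs this is exactly the problem of~\cite{GKZ}. An $r$-approximation algorithm is a polynomial algorithm returning $X\in\X'$ such that $Z(X)\le rZ(Y)$ for all $Y\in\X'$. The following fact holds because the purchase of $i$ can be postponed without changing the final solution.

\begin{obs}
\label{obsdrop}
If $C_i\ge\hi_i$, then $\Inc(X\setminus\{i\},\cc)\le\Inc(X,\cc)$ for all $X\in\X'$ and $\cc\in\U$.
\end{obs}

Let $[n]=N_1\cup N_2$ be a given partition, in which one part may be empty. Let $S\vee T$ be the set equal to $S\cup T$ on $N_1$ and to $S\cap T$ on $N_2$. Let $S\wedge T$ be equal to $S\cap T$ on $N_1$ and to $S\cup T$ on $N_2$. We call $\PP$ \emph{submodular} if $\X$ is closed under $\vee$ and $\wedge$, and
\begin{equation}
\label{eqsub}
\omega(S\vee T)+\omega(S\wedge T)\le\omega(S)+\omega(T)\qquad\text{for all } S,T\in\X.
\end{equation}
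The definition is symmetric in $N_1$ and $N_2$, so a statement about $N_k$ needs to be proved only for $k=1$.

We assume that $\omega$ is given by a value oracle, and that its values and all costs are integers of absolute value at most a given $W\ge1$. The lattice $\X$ is given in the standard way, by constraints on one or two items. After complementing $N_2$, problem $\PP$ becomes ordinary submodular minimization over a ring family. Hence $\PP$ can be solved, and $\Inc$ and $\Opt$ can be computed, in time polynomial in $n$ and $\log W$~\cite{GLS}. Here are some examples.
\begin{itemize}
\item \textsc{Bipartite Vertex Cover}. The sets $N_1$, $N_2$ are the two sides of a bipartite graph, $\X$ consists of all its vertex covers, and $\omega=0$.
\item The closure, or project selection, problem~\cite{P76}. Here $N_2=\emptyset$, the family $\X$ is described by precedence constraints, and $\omega$ is linear. More generally, $-\omega$ can be any supermodular profit from a set of complementary items.
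\item The shortest path problem, in the variant of~\cite{GKZ} where any edge set connecting $s$ and $t$ is feasible, in an undirected 2-connected plane graph with $s$, $t$ and all items on the outer cycle. Each inner edge has a known nonnegative cost, the same in both stages. The sets $N_1$, $N_2$ are the two $s$-$t$ paths on the outer cycle, and $\omega(S)$ is the least cost of inner edges completing $S$. By planar duality, a completion corresponds to a 0-1 labeling of the inner faces. An edge of $N_1$ must be in $S$ if its face has label 1, an edge of $N_2$ must be in $S$ if its face has label 0, and an inner edge is paid for if its faces have different labels. Taking the maximum and the minimum of two labelings gives~(\ref{eqsub}).
\end{itemize}

As an illustration, consider a project with a large profit $H$ which requires two items. Thus $\omega(\{1,2\})=-H$, and $\omega=0$ on the other subsets. Both intervals are $[0,H]$, while $C_1=1$ and $C_2=H-1$. Buying nothing has regret 0 under the scenarios $(0,0)$ and $(H,H)$. Under $(H,0)$ its regret is $H-1$, whereas $Z(\{1\})=2$. So a bad decision may be exposed only when some costs are raised and others are not, and an algorithm must find out which ones to raise.

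The next proposition is proved in the Appendix.

\begin{prop}
\label{propnorm}
To obtain an $r$-approximation algorithm for submodular problems, where $r\le7$, it suffices to treat the instances in which
\begin{equation}
\label{eqnorm}
\X=2^{[n]}\quad\text{and}\quad \lo_i\le C_i\le\hi_i\ \text{ for all } i\in[n].
\end{equation}
The reduction preserves the property that $C_i\notin(\lo_i,\hi_i)$ for all $i\in[n]$.
\end{prop}

\section{Bounds on the maximum regret}
\label{secbounds}

In this section and the next, $\PP$ is submodular and the proofs assume~(\ref{eqnorm}). Put
\[
\delta_i=C_i-\lo_i\ge0,\qquad \Delta_i=\hi_i-\lo_i\ge0 .
\]
For $k\in\{1,2\}$ and $I\subseteq N_k$, let $\cc^k_I$ be the scenario with the lower bounds on $N_k\setminus I$ and the upper bounds elsewhere, and let $\cc^k=\cc^k_\emptyset$. Let $\pmb{m}^k$ be the vector with the lower bounds on $N_k$ and the first-stage costs elsewhere. By~(\ref{eqopt}),
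\[
\Opt(\cc^k)=\min_S\big(\omega(S)+\pmb{m}^k(S)\big),\qquad \Opt(\cu)=\min_S\big(\omega(S)+\pmb{C}(S)\big).
\]
Define
\[
R_k(X,I)=\Inc(X,\cc^k_I)-\Opt(\cc^k).
\]
This quantity is nondecreasing in $I$, and $R_k(X,I)=R_k(X,I\setminus X)$.

\begin{lem}
\label{leminc}
For each $\cc\in\U$, the function $\Inc(\cdot,\cc)$ satisfies~(\ref{eqsub}).
\end{lem}
\begin{proof}
We have $\Inc(X,\cc)=(\pmb{C}-\cc)(X)+\min_{S\supseteq X}(\omega(S)+\cc(S))$. If $S\supseteq X$ and $T\supseteq Y$, then $S\vee T\supseteq X\vee Y$ and $S\wedge T\supseteq X\wedge Y$. Linear functions satisfy~(\ref{eqsub}) with equality, so the claim follows from~(\ref{eqsub}) for $\omega$.
\end{proof}

The next lemma compares two first-stage solutions under all scenarios at once.

\begin{lem}
\label{lemcomp}
For all $X,Y\subseteq[n]$ and $\cc\in\U$,
\[
\Inc(X,\cc)-\Inc(Y,\cc)\le R_1(X,Y\cap N_1)+R_2(X,Y\cap N_2)-\delta(Y).
\]
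\end{lem}
\begin{proof}
Let $S_0\supseteq Y$ attain $\Inc(Y,\cc)$, and let $S_k\supseteq X$ attain $\Inc(X,\cc^k_{Y\cap N_k})$ for $k=1,2$. Put $T_1=S_0\vee S_1\vee S_2$ and $T_2=S_0\wedge S_1\wedge S_2$. Let $T_0$ consist of the items belonging to at least two of the sets $S_j$, so that $T_0\supseteq X$. Applying~(\ref{eqsub}) to the pairs $(S_1,S_2)$, $(S_1\vee S_2,S_0)$ and $((S_1\vee S_2)\wedge S_0,\,S_1\wedge S_2)$ gives
\begin{equation}
\label{eqthree}
\omega(T_1)+\omega(T_0)+\omega(T_2)\le\omega(S_1)+\omega(S_0)+\omega(S_2).
\end{equation}
We claim that also
\begin{equation}
\label{eqlin}
\big(\pmb{m}^1(T_1)+\delta(Y)\big)+\cc[X](T_0)+\pmb{m}^2(T_2)\le \cc^1_{Y\cap N_1}[X](S_1)+\cc[Y](S_0)+\cc^2_{Y\cap N_2}[X](S_2).
\end{equation}
We check this for each item $i$ separately. By symmetry, let $i\in N_1$. If $i$ belongs to exactly $p$ of the sets $S_j$, then it belongs to exactly the first $p$ sets in the list $T_1,T_0,T_2$. Its costs are shown below. For $i\in Y$ we have $p\ge1$, and $\delta_i$ has been added to the cost in $T_1$.
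\[
\begin{array}{l|ccc|ccc}
 & T_1&T_0&T_2& S_1&S_0&S_2\\ \hline
i\in X\cap Y & C_i&C_i&C_i & C_i&C_i&C_i\\
i\in X\setminus Y & \lo_i&C_i&C_i & C_i&c_i&C_i\\
i\in Y\setminus X & C_i&c_i&C_i & \hi_i&C_i&\hi_i\\
i\notin X\cup Y & \lo_i&c_i&C_i & \lo_i&c_i&\hi_i
\end{array}
\]
In each row, the sum of the first $p$ entries on the left is at most the sum of any $p$ entries on the right. This proves~(\ref{eqlin}). Adding~(\ref{eqthree}) and~(\ref{eqlin}) yields
\[
\Opt(\cc^1)+\delta(Y)+\Inc(X,\cc)+\Opt(\cc^2)\le\Inc(X,\cc^1_{Y\cap N_1})+\Inc(Y,\cc)+\Inc(X,\cc^2_{Y\cap N_2}),
\]
which is the required inequality.
\end{proof}

The function $R_k$ is not monotone in $X$. We now split off a monotone part of it. Let
\[
D_k(X)=(N_k\setminus X)\cup(X\setminus N_k).
\]
The sets $D_1(X)$ and $D_2(X)$ are complementary, and either of them determines $X$. For $D\subseteq[n]$ define
\[
\rho_k(D)=\min_{S\supseteq D\setminus N_k}\big(\omega(S)+\pmb{m}^k(S)+\Delta(S\cap D\cap N_k)\big)-\Opt(\cc^k).
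\]
Thus $\rho_k(D)$ is the loss caused by making the items of $D\cap N_k$ expensive and the other items of $D$ compulsory.

\begin{lem}
\label{lemrho}
The function $\rho_k$ is nondecreasing, $\rho_k(\emptyset)=0$, and $\rho_k(D\cup D')+\rho_k(D\cap D')\le\rho_k(D)+\rho_k(D')$ for all $D,D'\subseteq[n]$. Its values can be computed in polynomial time.
\end{lem}
\begin{proof}
Computing $\rho_k(D)$ is a submodular problem, and only the last inequality needs an argument. Let $k=1$, and let $S$ and $T$ attain $\rho_1(D)$ and $\rho_1(D')$. Then $S\wedge T$ is feasible for $D\cup D'$, and $S\vee T$ is feasible for $D\cap D'$. Consider the charges $\Delta_i$ for $i\in N_1$. If $i\in D\cap D'$, then the two new sets pay $\Delta_i$ as many times as $S$ and $T$ do. If $i$ is in exactly one of $D$ and $D'$, then the new sets pay it at most once, and only if $i\in S\cap T$, in which case the old sets pay it too. Now apply~(\ref{eqsub}).
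\end{proof}

\begin{lem}
\label{lemupper}
For all $X\subseteq[n]$ and $I\subseteq N_k\setminus X$,
\[
R_k(X,I)\le\Reg(X,\cu)+\delta(X\cap N_k)+\rho_k\big(I\cup(X\setminus N_k)\big).
\]
\end{lem}
\begin{proof}
Let $k=1$. Let $S\supseteq X$ attain $\Inc(X,\cu)$, and let $T\supseteq X\cap N_2$ attain $\rho_1(I\cup(X\cap N_2))$. Then $S\vee T\supseteq X$. We claim that
\begin{equation}
\label{eqlin2}
\cc^1_I[X](S\vee T)+\pmb{C}(S\wedge T)\le\cu[X](S)+\big(\pmb{m}^1(T)+\Delta(T\cap I)\big)+\delta(X\cap N_1).
\end{equation}
An item belonging to exactly $p$ of the sets $S$, $T$ contributes to the left-hand side the sum of the first $p$ entries in its row of the following table.
\[
\begin{array}{l|cc|cc}
 & \text{first}&\text{second}& S&T\\ \hline
i\in N_1\cap X & C_i&C_i & C_i&\lo_i\\
i\in I & \hi_i&C_i & \hi_i&\hi_i\\
i\in N_1\setminus(X\cup I) & \lo_i&C_i & \hi_i&\lo_i\\
i\in N_2\cap X & C_i&C_i & C_i&C_i\\
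i\in N_2\setminus X & C_i&\hi_i & \hi_i&C_i
\end{array}
\]
In the last four rows this sum is at most the sum of any $p$ entries on the right. In the first row the excess is at most $\delta_i$. This proves~(\ref{eqlin2}). Adding~(\ref{eqsub}), we obtain
\[
\Inc(X,\cc^1_I)+\Opt(\cu)\le\Inc(X,\cu)+\rho_1(I\cup(X\cap N_2))+\Opt(\cc^1)+\delta(X\cap N_1). \qedhere
\]
\end{proof}

\begin{lem}
\label{lemlower}
For all $Y\subseteq[n]$ and $J\subseteq D_k(Y)$,
\[
\rho_k(J)-\delta(J\cap N_k)\le Z(Y)-\delta(Y\cap N_k).
\]
\end{lem}
\begin{proof}
Let $I=J\cap N_k$, which is disjoint from $Y$, and let $\cc=\cc^k_I$. By~(\ref{eqopt}), $\Opt(\cc)\le\Opt(\cc^k)+\delta(I)$. Every $S\supseteq Y$ contains $J\setminus N_k$ and satisfies
\[
\cc[Y](S)\ge\pmb{m}^k(S)+\Delta(S\cap I)+\delta(Y\cap N_k).
\]
Hence $\Inc(Y,\cc)\ge\rho_k(J)+\Opt(\cc^k)+\delta(Y\cap N_k)$. The lemma follows from $Z(Y)\ge\Inc(Y,\cc)-\Opt(\cc)$.
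\end{proof}

\section{Approximation algorithms}
\label{secalg}

\subsection{No first-stage cost inside its interval}

In this case two scenarios determine the maximum regret up to a factor of 2.

\begin{thm}
\label{thm2}
If $\PP$ is submodular and $C_i\notin(\lo_i,\hi_i)$ for all $i\in[n]$, then \textsc{TStR}~$\PP$ has a 2-approximation algorithm.
\end{thm}
\begin{proof}
By Proposition~\ref{propnorm} we can assume that $C_i\in\{\lo_i,\hi_i\}$ for all $i$. Let $F=\{i:C_i=\lo_i\}$ and $\hat{\cc}^k=\cc^k_{F\cap N_k}$. By~(\ref{eqopt}), $\Opt(\hat{\cc}^k)=\Opt(\cc^k)$. Define
\[
\Phi(X)=\Reg(X,\hat{\cc}^1)+\Reg(X,\hat{\cc}^2)=R_1(X,F\cap N_1)+R_2(X,F\cap N_2).
\]
For each $\cc\in\U$, Observation~\ref{obsdrop} gives a set $Y\subseteq F$ with $\Inc(Y,\cc)=\Opt(\cc)$. Lemma~\ref{lemcomp} then yields $\Reg(X,\cc)\le\Phi(X)$. Therefore $Z(X)\le\Phi(X)\le2Z(X)$ for every $X$, and a minimizer of $\Phi$ is a 2-approximate solution. By Lemma~\ref{leminc}, it can be found by submodular minimization.
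\end{proof}

\subsection{An affine estimate along a chain}
\label{secchain}

For general costs, the scenarios in Lemma~\ref{lemcomp} depend on the unknown optimal solution. Raising the second-stage cost of item $i$ may now increase $\Opt$ by as much as $\delta_i$. We will count an item only if the loss it causes is at least twice this amount.

Fix a permutation $\pi$ of $[n]$. Its \emph{chain} consists of the solutions $X_0,\dots,X_n$ defined by
\[
D_1(X_j)=\{\pi(1),\dots,\pi(j)\},\quad\text{or equivalently}\quad D_2(X_j)=\{\pi(j+1),\dots,\pi(n)\}.
\]
For $k=1,2$ we compute a vector $\pmb{w}^k$ by scanning the items, in the order $\pi$ if $k=1$ and in the reverse order if $k=2$. Start with $J=\emptyset$. When item $i$ is reached, let
\[
\mu_i=\rho_k(J\cup\{i\})-\rho_k(J),\qquad f_i=\begin{cases}\delta_i&\text{if } i\in N_k,\\ 0&\text{otherwise.}\end{cases}
\]
If $\mu_i\ge2f_i$, then \emph{accept} $i$, that is, add it to $J$ and set $w^k_i=\mu_i-f_i$. Otherwise set $w^k_i=0$. All items outside $N_k$ are accepted, because $\rho_k$ is nondecreasing.

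\begin{lem}
\label{lemscan}
The vector $\pmb{w}^k$ has the following properties.
\begin{enumerate}
\item[(a)] For every $Y\subseteq[n]$ we have $\pmb{w}^k(D_k(Y))\le Z(Y)-\delta(Y\cap N_k)$.
\item[(b)] For every $X$ in the chain and every $I\subseteq N_k\setminus X$ we have
\[
\rho_k\big(I\cup(X\setminus N_k)\big)\le2\pmb{w}^k(D_k(X))+2\delta(I).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $J'$ be the set of accepted items in $D_k(Y)$. For $i\in J'$, the increment $\mu_i$ was computed with respect to a superset of the items of $J'$ scanned before $i$. By Lemma~\ref{lemrho}, $\sum_{i\in J'}\mu_i\le\rho_k(J')$. Thus $\pmb{w}^k(D_k(Y))\le\rho_k(J')-\delta(J'\cap N_k)$, and Lemma~\ref{lemlower} applies.

(b) The set $D_k(X)$ is an initial segment of the scan. Let $J'$ be the set of its accepted items. Each of them satisfies $\mu_i\le2(\mu_i-f_i)$, so
\[
\rho_k(J')=\sum_{i\in J'}\mu_i\le2\pmb{w}^k(D_k(X)).
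\]
Each $i\in I\setminus J'$ was rejected when the current set was a subset of $J'$. By Lemma~\ref{lemrho}, its increment with respect to any superset of $J'$ is less than $2\delta_i$. Since $X\setminus N_k\subseteq J'$, we get
\[
\rho_k\big(I\cup(X\setminus N_k)\big)\le\rho_k(J'\cup I)\le\rho_k(J')+2\delta(I). \qedhere
\]
\end{proof}

It remains to linearize $\Reg(\cdot,\cu)$. The map $D_1$ turns $\wedge$ and $\vee$ into $\cup$ and $\cap$. So, by Lemma~\ref{leminc}, $\Reg(Y,\cu)$ is an ordinary submodular function of $D_1(Y)$. Let
\[
\ell(Y)=\Reg(X_0,\cu)+\sum_{j:\,\pi(j)\in D_1(Y)}\big(\Reg(X_j,\cu)-\Reg(X_{j-1},\cu)\big).
\]
This is the greedy lower bound of Edmonds~\cite{E70}. The argument with increments used in part~(a) shows that $\ell(Y)\le\Reg(Y,\cu)$ for all $Y$, and equality holds on the chain. Define
\[
L_\pi(Y)=2\ell(Y)+2\pmb{w}^1(D_1(Y))+2\pmb{w}^2(D_2(Y))+\delta(Y).
\]

\begin{prop}
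\label{propL}
For every permutation $\pi$, every $X$ in its chain and every $Y\subseteq[n]$,
\begin{align}
L_\pi(Y)&\le6Z(Y)-\delta(Y), \label{eqL1}\\
Z(X)&\le Z(Y)+\delta(Y)+L_\pi(X). \label{eqL2}
\end{align}
\end{prop}
\begin{proof}
From $\ell(Y)\le Z(Y)$ and Lemma~\ref{lemscan}(a) we get $L_\pi(Y)\le2Z(Y)+2(2Z(Y)-\delta(Y))+\delta(Y)$, which is~(\ref{eqL1}).

Let $I_k=(Y\setminus X)\cap N_k$. Lemmas~\ref{lemupper} and~\ref{lemscan}(b) give
\[
R_k(X,Y\cap N_k)=R_k(X,I_k)\le\ell(X)+\delta(X\cap N_k)+2\pmb{w}^k(D_k(X))+2\delta(I_k).
\]
The sum of the right-hand sides over $k=1,2$ is at most $L_\pi(X)+2\delta(Y)$. By Lemma~\ref{lemcomp}, $\Reg(X,\cc)\le\Reg(Y,\cc)+L_\pi(X)+\delta(Y)$ for all $\cc\in\U$. Maximizing over $\cc$ proves~(\ref{eqL2}).
\end{proof}

\subsection{The general algorithm}

Represent a set $Y$ by the characteristic vector $\pmb{d}$ of $D_1(Y)$. Then $L_\pi$ is an affine function of $\pmb{d}$, and we use the same symbol for its extension to $\mathbb{R}^n$. Its coefficients are integers computable in polynomial time. Their absolute values are at most a known number $K\ge1$, polynomial in $n$ and $W$ and independent of $\pi$. Algorithm~\ref{alg} uses the functions $L_\pi$ as cuts. It never evaluates $Z$.

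\begin{algorithm}[htb]
Start the ellipsoid method with a ball containing $[0,1]^n$\;
\While{the ellipsoid has volume at least $(2nK)^{-n}$}{
 let $\pmb{d}$ be its center\;
 \eIf{$\pmb{d}\notin[0,1]^n$}{make a cut using a violated bound\;}{
  choose $\pi$ such that $d_{\pi(1)}\ge\dots\ge d_{\pi(n)}$ and compute $L_\pi$\;
  record each $X$ in the chain of $\pi$ together with the value $L_\pi(X)$\;
  \lIf{$L_\pi$ is constant}{leave the loop}
  make the cut $\{\pmb{d}':L_\pi(\pmb{d}')\le L_\pi(\pmb{d})\}$\;
 }
}
\Return{a recorded solution with the smallest recorded value}
\caption{A 7-approximation algorithm for submodular \textsc{TStR}~$\PP$.}
\label{alg}
\end{algorithm}

\begin{thm}
\label{thm7}
If $\PP$ is submodular, then \textsc{TStR}~$\PP$ has a deterministic 7-approximation algorithm whose running time and number of oracle calls are polynomial in $n$ and $\log W$.
\end{thm}
\begin{proof}
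The central-cut ellipsoid method reaches the stated volume after polynomially many cuts, using numbers of polynomial size~\cite{GLS}. Hence Algorithm~\ref{alg} is polynomial.

Let $Y$ be an optimal solution, let $\pmb{d}^*$ represent it, and put $\tau=\lfloor6Z(Y)-\delta(Y)\rfloor$. By~(\ref{eqL1}) and integrality, $L_\pi(\pmb{d}^*)\le\tau$ for all $\pi$. Consequently, every $L_\pi$ is at most $\tau+\frac12$ on the box
\[
Q=\{\pmb{d}'\in[0,1]^n:\|\pmb{d}'-\pmb{d}^*\|_\infty\le1/(2nK)\},
\]
whose volume is $(2nK)^{-n}$.

Suppose that no value at most $\tau$ is recorded. Then no function $L_\pi$ met by the algorithm is constant. A center $\pmb{d}\in[0,1]^n$ is a convex combination of the characteristic vectors of the sets $\{\pi(1),\dots,\pi(j)\}$, $j=0,\dots,n$, and these represent the chain of $\pi$. Thus $L_\pi(\pmb{d})\ge\tau+1$, and the cut made at $\pmb{d}$ keeps all of $Q$. The cuts made outside the cube keep $Q$ as well. So the last ellipsoid contains $Q$, although its volume is smaller, a contradiction.

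The returned solution $X$ therefore lies in the chain of some $\pi$ with $L_\pi(X)\le6Z(Y)-\delta(Y)$. Inequality~(\ref{eqL2}) gives $Z(X)\le7Z(Y)$.
\end{proof}

\section{The bipartite vertex cover problem}
\label{secvc}

In this section $\omega=0$ and all costs are nonnegative. By~\cite[Corollary~1]{GKZ}, the maximum regret is attained at an extreme scenario, in which every cost is an endpoint of its interval. We say that item $i$ has \emph{fixed cost} $b$ if $C_i=\lo_i=\hi_i=b$. We first show that Theorem~\ref{thm2} is tight.

\begin{thm}
\label{thmhard2}
Unless P$=$NP, \textsc{TStR Bipartite Vertex Cover} has no $r$-approximation algorithm with $r<2$, even if $C_i\notin(\lo_i,\hi_i)$ for all $i\in[n]$.
\end{thm}
\begin{proof}
Let $\varphi_1$ and $\varphi_2$ be CNF formulas on disjoint nonempty sets of variables, each with at least one clause. For every variable $x$ of either formula, let $\psi_x$ be the formula with the two unit clauses $(x)$ and $(\neg x)$. We build a graph with four layers of nodes.
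\begin{enumerate}
\item Each literal has a node with first-stage cost $M_1$ and interval $[0,M_1]$.
\item Each clause of each of the formulas $\varphi_j$, $\psi_x$ has a node of fixed cost $M_2$, adjacent to its literals.
\item Each of these formulas has a node of fixed cost 5, adjacent to its clauses.
\item There are two nodes $e_1$, $e_2$ with first-stage cost 1 and interval $[2,2]$. Node $e_j$ is adjacent to $\varphi_j$ and to all $\psi_x$.
\end{enumerate}
Here $M_2$ exceeds the total cost of layer 3, and $M_1$ exceeds the total cost of layer 2. Edges join consecutive layers, so the graph is bipartite. By Observation~\ref{obsdrop} we can replace any first-stage solution by its intersection $X$ with $\{e_1,e_2\}$.

Fix an extreme scenario $\cc$. Call a literal \emph{true} if it costs $M_1$, a clause true if it contains a true literal, and a formula true if all its clauses are true. Consider a cover attaining $\Inc(X,\cc)$ or $\Opt(\cc)$. We can assume that it contains all false literals, which are free. It contains no true literal, since the neighbors of such a node are cheaper in total. Hence it contains all true clauses. A false clause could be replaced by its cheaper neighbor in layer 3, so the cover contains no false clause, and thus contains all false formulas. A true formula could be replaced by $e_1$ and $e_2$ at a cost of at most 4, so the cover contains no true formula.

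The cost of the first three layers is therefore the same in $\Inc(X,\cc)$ and in $\Opt(\cc)$. Let $A(\cc)$ be the set of nodes $e_j$ adjacent to a true formula. These are exactly the nodes needed in layer 4, so
\[
\Reg(X,\cc)=|X\setminus A(\cc)|+|A(\cc)\setminus X|.
\]
We get $A(\cc)=\emptyset$ when no literal is true, and $A(\cc)=\{e_1,e_2\}$ when two opposite literals are true. The set $\{e_j\}$ occurs if and only if $\varphi_j$ is satisfiable. Indeed, it requires a consistent set of true literals meeting every clause of $\varphi_j$. Conversely, it is obtained from a satisfying assignment of $\varphi_j$ by making all literals of the other formula's variables false.

Suppose that $\varphi_j$ is satisfiable and the other formula is not. Then $Z(\{e_j\})=1$, and the other three subsets of $\{e_1,e_2\}$ have maximum regret 2. An algorithm with ratio below 2 thus lets us pick a satisfiable formula from any pair which contains one. As observed by Selman~\cite{S79}, this implies P$=$NP. Given a formula $\varphi$, choose between copies of $\varphi\wedge(x)$ and $\varphi\wedge(\neg x)$, and continue with the chosen formula and the next variable. If $\varphi$ is satisfiable, the process ends with a satisfying assignment.
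\end{proof}

The proof of Theorem~\ref{thm2} also estimates the optimal value within a factor of 2. We now show that Theorem~\ref{thm7} cannot be strengthened in this way.

\begin{thm}
\label{thmval}
Unless P$=$NP, for no $\varepsilon>0$ can the optimal value of \textsc{TStR Bipartite Vertex Cover} be estimated in polynomial time within a factor of $n^{1/2-\varepsilon}$.
\end{thm}
\begin{proof}
Let $G=(V,E)$ be a simple graph without isolated nodes, and let $b=|V|$. Put $N_1=V$ and $N_2=E\cup\{z\}$. Join each $v\in V$ to its incident edges and to $z$. The items of $N_2$ have fixed cost $b$. Item $v\in V$ has first-stage cost $b\deg(v)$ and interval $[0,b\deg(v)+1]$.

Consider the extreme scenario in which exactly the items of $I\subseteq V$ are at their upper bounds. The items of $V\setminus I$ are free, so a cheapest cover is determined by the set $T\subseteq I$ that it omits. Let $e(T)$ be the number of edges of $G$ inside $T$, and let $\deg(T)$ be the sum of the degrees in $T$. The cover must contain $\deg(T)-e(T)$ items of $E$, and also $z$ if $T\ne\emptyset$. Its cost is
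\[
b\deg(I)+\theta|I\setminus T|-b\,e(T)+\begin{cases}b&\text{if } T\ne\emptyset,\\0&\text{if } T=\emptyset,\end{cases}
\]
where $\theta=1$ for $\Inc(\emptyset,\cc)$ and $\theta=0$ for $\Opt(\cc)$. If $I$ is independent, then $T=\emptyset$ is optimal in both cases, and the regret is $|I|$. Otherwise $T=I$ is optimal in both cases, and the regret is 0. Hence $Z(\emptyset)$ equals the independence number $\alpha(G)$.

Every nonempty first-stage solution has regret at least $b\ge\alpha(G)$ when $I=\emptyset$. So the optimal value is $\alpha(G)$. It is NP-hard to estimate $\alpha(G)$ within $|V|^{1-\varepsilon}$ for any $\varepsilon>0$~\cite{Z07}, and $n\le|V|^2$.
\end{proof}

\section{The labeling problem}
\label{seclab}

Fix a finite set $\Lambda$ of \emph{labels} and a finite set $\Gamma$ of functions $f:\Lambda^p\to\mathbb{Z}_+$, possibly of different arities. In \textsc{Labeling}$(\Gamma)$ we assign one label to each of a given set of variables. The items are the pairs $(v,a)$ of a variable and a label, and their costs are nonnegative. The function $\omega$ is a sum of functions from $\Gamma$, applied to given tuples of variables and multiplied by given nonnegative integer weights. These are the conservative finite-valued constraint satisfaction problems. In the two-stage version, the label of each variable can be bought now or chosen later.

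We use the following theorem of Kolmogorov and \v{Z}ivn\'y~\cite{KZ13} (see also~\cite{KTZ15}). Either the deterministic problem \textsc{Labeling}$(\Gamma)$ is NP-hard, or $\Lambda$ has a linear order such that every $f\in\Gamma$ is submodular with respect to the componentwise maximum and minimum.

Call $\Gamma$ \emph{two-class submodular} if there is a map $\beta:\Lambda\to\{0,1\}$ such that each $f\in\Gamma$ has the form
\[
f(a_1,\dots,a_p)=g(\beta(a_1),\dots,\beta(a_p))+\sum_{j\in[p]}h_j(a_j)
\]
with a submodular function $g$ on $\{0,1\}^p$ and unary functions $h_j$.

\begin{thm}
\label{thmdich}
If $\Gamma$ is two-class submodular, then \textsc{TStR Labeling}$(\Gamma)$ has a 7-approximation algorithm. Otherwise, unless P$=$NP, it has no $r(n)$-approximation algorithm for any function $r$ computable in time polynomial in $n$.
\end{thm}
\begin{proof}
A unary function can be absorbed into the item costs by adding it in both stages. Adding the same constant to all costs of one variable does not change any regret. So we can use unary terms of any sign.

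Let $\Gamma$ be two-class submodular, and absorb the terms $h_j$. If $\beta$ is constant, all labels form one class. For each variable $v$ and each nonempty class $\beta^{-1}(y)$, merge the items of this class into one item $(v,y)$. Its first-stage cost, lower bound and upper bound are the respective minima over the class. Taking minima maps the old scenarios onto the new ones and preserves $\Opt$. It also preserves $\Inc$ for the solutions which buy only labels of least first-stage cost in their classes, and these dominate all other solutions. Put the items $(v,1)$ in $N_1$ and the items $(v,0)$ in $N_2$. The requirement that each variable gets exactly one item is preserved by $\vee$ and $\wedge$. The merged problem is thus submodular, and Theorem~\ref{thm7} applies.

Now let $\Gamma$ not be two-class submodular. If the deterministic problem is NP-hard, take its item costs as $C_i$ and put $\lo_i=\hi_i=C_i+1$. Then $Z(X)=0$ exactly when $X$ is an optimal complete labeling, so no approximation is possible. We can therefore assume that $\Lambda=\{0,\dots,q\}$ and that all functions in $\Gamma$ are submodular for this order.

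Call $s\in[q]$ \emph{active} if there are $s'\in[q]$ and a binary function $\hat f$, obtained from some $f\in\Gamma$ by fixing all arguments but two (taken in either order), such that
\begin{equation}
\label{eqact}
\hat f(s,s')+\hat f(s-1,s'-1)<\hat f(s,s'-1)+\hat f(s-1,s').
\end{equation}
We proceed in three steps.
\begin{enumerate}
\item \emph{There are two active values $s<t$.} If $s$ is not active, then by submodularity the two sides of~(\ref{eqact}) are always equal. So the change of $f$ when its $j$th argument goes from $s-1$ to $s$ does not depend on the other arguments. Let $h_j(a)$ be the sum of these changes over the inactive $s\le a$. If $t$ is the only active value, then $f-\sum_jh_j$ is submodular and depends only on which arguments are at least $t$. If no value is active, it is constant. In both cases $\Gamma$ would be two-class submodular.

\item \emph{Some hard constraints can be simulated.} A variable can be restricted to a subset of labels by giving the other labels very large costs. Variables restricted to one label make the functions $\hat f$ available. A combination of $\hat f$ and unary terms which is nonnegative on the allowed labels acts, when given a large weight, as the constraint that it vanishes. The costs of forbidden labels are chosen after these weights.

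Call a variable \emph{Boolean} if it is restricted to $\{0,q\}$, and read the label $q$ as true. By submodularity and~(\ref{eqact}), $\hat f(q,q)+\hat f(0,0)<\hat f(q,0)+\hat f(0,q)$. After adding unary terms, $\hat f$ is positive at $(q,0)$ and zero at the other three Boolean pairs. This simulates an implication between Boolean variables.

Next, let $s$ be active. The function $\phi(a)=\hat f(a,s')-\hat f(a,s'-1)$ is nonincreasing, and $\phi(s-1)>\phi(s)$. Let $y$ be a new variable restricted to $\{s'-1,s'\}$. Take $2\hat f(a,y)$ and subtract $\phi(s-1)+\phi(s)$ when $y=s'$. The unique best $y$ is now $s'$ if $a\ge s$, and $s'-1$ otherwise. Subtracting the minimum over $y$, which is a unary function of $a$, gives the constraint that $y=s'$ if and only if $a\ge s$. Tie the same $y$ in this way to a Boolean variable $u$. Then $u$ is true if and only if $a\ge s$. Hence, for every active $s$, the statement $a\ge s$ can be used in implications.

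\item \emph{These constraints encode a minimum cut problem with uncertain arc costs.} Consider a digraph with a source, a sink and a distinguished arc $e$. It is NP-complete to decide whether $e$ lies on a simple path from the source to the sink~\cite{FHW80}. Give each node $v$ a Boolean variable $u_v$, which is true at the source and false at the sink. Give each arc $(v,v')$ a variable $a$ restricted to $\{0,s,q\}$, with the constraints
\[
u_v\Rightarrow(a\ge s),\qquad (a\ge t)\Rightarrow u_{v'}.
\]
The label $s$ is always allowed, and it is forced exactly when $u_v$ is true and $u_{v'}$ is false. Thus buying it means removing the arc, and the removed arcs must separate the source from the sink.

Let $M>r(n)+1$ be an integer, and note that $n$ does not depend on $M$. On top of the unary terms from step 2, the label $s$ of the arc $e$ has first-stage cost 1 and interval $[M,M]$. For every other arc it has first-stage cost $M$ and interval $[0,M]$. All other items have fixed costs. By Observation~\ref{obsdrop}, only the solutions $\emptyset$ and $\{e\}$ need to be considered, where $\{e\}$ buys the label $s$ for $e$. Clearly $Z(\{e\})\le1$.

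If $e$ lies on no simple path, then its cost never affects the minimum cut, so $Z(\emptyset)=0$ and $Z(\{e\})=1$. If $e$ lies on such a path, give cost $M$ to the arcs of this path and cost 0 to the others. This shows that $Z(\emptyset)\ge M-1>r(n)$. So the output of an $r(n)$-approximation algorithm contains $e$ if and only if the path exists. \qedhere
\end{enumerate}
\end{proof}

The last step is in the spirit of the known hardness of recognizing possibly optimal elements under interval costs (see, e.g.,~\cite{KZ10}). As an example of Theorem~\ref{thmdich}, let $\Gamma$ consist of the function $|a-a'|$ on $\{0,\dots,q\}$. The deterministic problem is polynomially solvable for every $q$. The two-stage problem is 7-approximable for two labels and, unless P$=$NP, not approximable at all for three.

\section{Conclusions}
\label{secconc}

We have shown that the two-stage minmax regret model with interval costs admits a constant-factor approximation for all submodular problems on 0-1 lattices, although its optimal value is hard to estimate. Among the finite-valued labeling problems, this class marks the exact limit of approximability unless P$=$NP.

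The best ratio has been determined only when no first-stage cost lies strictly inside its interval. For arbitrary costs it lies between 2 and 7, and we do not know its value. Theorem~\ref{thmdich} does not classify labeling problems whose cost functions may take infinite values. It would also be useful to replace the ellipsoid method with a combinatorial procedure, at least for the problems in which each value of $\rho_k$ is given by one minimum cut computation.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{propnorm}]
Suppose that $C_i<\lo_i$, and lower $\lo_i$ to $C_i$. Given a new scenario, raise $c_i$ back to the old lower bound. This does not change $\Opt$, by~(\ref{eqopt}), and does not decrease $\Inc$. So the function $Z$ is unchanged.

Suppose that $C_i>\hi_i$, and lower $C_i$ to $\hi_i$. This changes neither $\Opt$ nor the maximum regret of the solutions avoiding $i$. By Observation~\ref{obsdrop}, both instances have optimal solutions avoiding $i$, and $i$ can be deleted from the computed solution at no loss. Both operations make $C_i$ an endpoint of its interval.

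Finally, let $B=(n+1)W$ and define, for all $S\subseteq[n]$,
\[
\tilde\omega(S)=\min_{T\in\X}\big(\omega(T)+17B\,|S\triangle T|\big).
\]
An itemwise check shows that
\[
|(S\vee S')\triangle(T\vee T')|+|(S\wedge S')\triangle(T\wedge T')|\le|S\triangle T|+|S'\triangle T'|.
\]
Hence $\tilde\omega$ satisfies~(\ref{eqsub}) on $2^{[n]}$. Each of its values is computed by one submodular minimization, and $\tilde\omega=\omega$ on $\X$.

Replace $(\X,\omega)$ with $(2^{[n]},\tilde\omega)$. The total cost of a set in $\X$ always lies in $[-B,B]$, while that of any other set is at least $16B$. So $\Opt$ is unchanged, and each $X\in\X'$ keeps its maximum regret, which is at most $2B$. Each $X\notin\X'$ has maximum regret at least $15B>7\cdot2B$. For $r\le7$, an $r$-approximate solution of the new instance therefore belongs to $\X'$ and is $r$-approximate for the original one. The new bound on the data is polynomial in $n$ and $W$.
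\end{proof}

\end{document}
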